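\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Age-Optimality in Multihop Networks with Exponential Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bedewy, Sun, and Shroff showed that, in a multihop network with independent exponential transmission times, the preemptive Last Generated First Served (LGFS) policy stochastically minimizes the joint age process of all nodes among all causal policies. We give a short, self-contained proof of this theorem, for any topology, buffer sizes, and packet generation and arrival times. The proof follows one packet of a competing policy along its route and observes that LGFS keeps up with it at every hop. It does not track the network state, and idling policies need no separate treatment. The same argument gives the optimality of non-preemptive LGFS among non-preemptive work-conserving policies for general independent transmission times, identically distributed on each link, provided that every buffer holds at least one packet and packets are discarded only on overflow. A three-node example shows that this second result can fail if a link has no buffer.
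\end{abstract}

\section{Introduction}
A monitor that receives status updates is only as useful as its newest update is recent. This is measured by the \emph{age of information} $\Delta(t)=t-U(t)$, where $U(t)$ is the largest generation time among the updates received by time $t$ \cite{KYG}.

Serving the most recently generated packet first is a natural way to keep the age small. Bedewy, Sun, and Shroff \cite{BSS17} proved that, with preemption and independent exponential transmission times, this Last Generated First Served (LGFS) rule is optimal at all nodes of a multihop network simultaneously. Their proof couples LGFS with a work-conserving policy so that the two deliver packets at the same instants. It then compares the two network state vectors by induction over all events, with one lemma for arrivals and a two-case lemma for deliveries. The harder case examines what must have happened in the queue when LGFS sends a stale packet. Policies that idle are covered afterwards by a brief informal remark. The journal version \cite{BSS19} also uses coupling and induction over arrivals and deliveries. We know of no other proof.

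Later work computed the age of freshest-first forwarding. Using ``fake updates,'' Yates \cite{Y18,Y20} replaced a line of preemptive exponential servers by links that copy the current update at the ticks of Poisson clocks. Nasser, Issa, and Abou-Faycal \cite{NIA} and Maranzatto and Michelen \cite{MM} identified the age distribution in general networks of this kind with a shortest-path length. Closest to our argument is \cite[Sec.~2]{MM}, where the age is expressed through chains of clock ticks at increasing times. These papers evaluate one forwarding rule and do not compare scheduling policies. Common Poisson clocks, and paths through their ticks, are classical tools from uniformization \cite{Lip} and the graphical method of Harris \cite{Har}.

In this paper, we use these tools to compare policies directly. Our contributions are as follows:
\begin{itemize}
\item We reprove the main theorem of \cite{BSS17}, on independent exponential transmission times, at full strength (Theorem~\ref{thm1}). After the standard clock construction, the proof is a one-paragraph induction on the number of links crossed by one packet. It never looks inside a queue, has no stale-packet case, and treats all causal policies alike. It also needs neither a reduction to the copying model of \cite{Y20,NIA,MM} nor a recursion for the age.
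\item The same induction proves the non-preemptive theorem of \cite{BSS17}, for general transmission times and work-conserving policies, when all buffer sizes are at least one and packets are discarded only on overflow (Theorem~\ref{thm2}). That theorem is stated in \cite{BSS17,BSS19} without a condition on the buffer sizes. Section~\ref{sec:ex} shows that the condition cannot simply be removed.
\end{itemize}

\section{Model and Formulation}\label{sec:model}
\subsection{Notations and Definitions}
Vectors are ordered componentwise. A set $A\subseteq\mathbb{R}^m$ is \emph{upper} if $\mathbf{x}\in A$ and $\mathbf{x}\le\mathbf{y}$ imply $\mathbf{y}\in A$. All sets, functionals, and policies are taken to be measurable.

\begin{definition}[Stochastic ordering \cite{SS}]
For vector-valued processes $\mathbf{X}$ and $\mathbf{Y}$, write $\mathbf{X}\le_{\rm st}\mathbf{Y}$ if
\[
\mathbb{P}\{(\mathbf{X}(t_k))_{k=1}^K\in A\}\le
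\mathbb{P}\{(\mathbf{Y}(t_k))_{k=1}^K\in A\}
\]
for all $K$, all times $t_1,\dots,t_K$, and all upper sets $A$.
\end{definition}

\begin{definition}
A packet is \emph{$s$-fresh} if it was generated at time $s$ or later.
\end{definition}

\subsection{Network Model}
We use the model of \cite{BSS17,BSS19}. The network is a finite directed graph $\mathcal{G}(\mathcal{V},\mathcal{L})$, possibly with cycles, and is initially empty. Packet $l$ is generated by an external source at time $s_l\ge0$ and reaches the gateway node $0$ at time $a_{l0}\ge s_l$. These times are arbitrary and do not depend on the policy. There may be infinitely many packets, and they may arrive out of order. As is implicit in the event-by-event description in \cite{BSS17}, only finitely many arrive in any bounded interval.

Whenever a packet reaches node $i$, a copy is offered to every link $(i,j)\in\mathcal{L}$. The link sends one packet at a time and can hold $B_{ij}\in\{0,1,\dots,\infty\}$ more in its queue. Transmission times are independent across links and i.i.d.\ on each link. Their distribution may depend on the link and is not concentrated at zero.

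Let $\mathcal{I}$ collect the graph, the buffer sizes, and all pairs $(s_l,a_{l0})$. All probabilities are conditional on $\mathcal{I}$.

\subsection{Scheduling Policy}\label{sec:pol}
A policy decides what each link sends and what it discards. Let $\Pi$ be the set of \emph{causal} policies, whose decisions depend only on $\mathcal{I}$, the history of the whole network, and independent internal randomness. Such a policy may idle, discard packets, and preempt a transmission. A preempted transmission may later be resumed, or restarted with a new transmission time.

Let $\Pi_{npwc}\subset\Pi$ be the set of \emph{non-preemptive work-conserving} policies. They never interrupt a transmission and never leave a link idle while its queue is nonempty. They discard only on overflow: as in \cite{BSS19}, an arrival that finds the link busy and the buffer full is either dropped or replaces one waiting packet. Simultaneous events are processed one at a time, by a fixed rule that ignores which packets the links hold.

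\subsection{Performance Metric}
Each node $j$ has an initial value $U_j(0^-)$ that is the same for all policies. Let $U_{j,\pi}(t)$ be the maximum of this value and the generation times of the packets that reach $j$ by time $t$ under policy $\pi$. The age at node $j$ is
\begin{equation}\label{eq:age}
\Delta_{j,\pi}(t)=t-U_{j,\pi}(t),
\end{equation}
and $\mathbf{\Delta}_\pi=\{(\Delta_{j,\pi}(t))_{j\in\mathcal{V}},\,t\ge0\}$ is the joint age process. A functional $g$ is \emph{non-decreasing} if $g(\mathbf{\Delta})\le g(\mathbf{\Delta}')$ whenever $\Delta_j(t)\le\Delta'_j(t)$ for all $j$ and $t$. An example is $\frac1T\int_0^T h(\Delta_j(t))\,dt$ with $h$ non-decreasing.

\section{Age-optimality Results}
\subsection{Exponential Transmission Time Distributions}
The \emph{preemptive LGFS} policy, denoted by $P$, operates on each link $(i,j)$ as follows.
\begin{itemize}
\item[(P1)] A packet that reaches $i$ is sent at once if the link is idle or is sending a packet generated earlier. Transmissions are interrupted for no other reason.
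\item[(P2)] Other arrivals and preempted packets join the queue, with any discarding rule on overflow. After a delivery, the link starts the freshest waiting packet, if there is one.
\end{itemize}

\begin{theorem}[{\cite[Theorem 1]{BSS17}}]\label{thm1}
Let the transmission times be independent, and exponential with rate $\mu_e$ on each link $e$. Then, for every $\mathcal{I}$ and every $\pi\in\Pi$,
\begin{equation}\label{eq:st}
[\mathbf{\Delta}_P\,|\,\mathcal{I}]\le_{\rm st}[\mathbf{\Delta}_\pi\,|\,\mathcal{I}].
\end{equation}
Moreover, for every non-decreasing functional $g$ for which the expectations exist,
\begin{equation}\label{eq:g}
\mathbb{E}[g(\mathbf{\Delta}_P)\,|\,\mathcal{I}]
=\min_{\pi\in\Pi}\mathbb{E}[g(\mathbf{\Delta}_\pi)\,|\,\mathcal{I}].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The proof uses only (P1). This explains why the buffer sizes and the handling of waiting packets play no role in Theorem~\ref{thm1}.

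\subsection{General Transmission Time Distributions}
The \emph{non-preemptive LGFS} policy, denoted by $NP$, is the policy in $\Pi_{npwc}$ that always starts the freshest available packet. On overflow it discards the oldest of the waiting and arriving packets \cite[Algorithm~2]{BSS19}.

\begin{theorem}[{cf.\ \cite[Theorem 2]{BSS17}}]\label{thm2}
Let the transmission times be independent across links and i.i.d.\ on each link, and let $B_{ij}\ge1$ for all links. Then, for every such $\mathcal{I}$ and every $\pi$ in the class $\Pi_{npwc}$ of Section~\ref{sec:pol},
\[
[\mathbf{\Delta}_{NP}\,|\,\mathcal{I}]\le_{\rm st}[\mathbf{\Delta}_\pi\,|\,\mathcal{I}].
\]
Moreover, $NP$ minimizes $\mathbb{E}[g(\mathbf{\Delta}_\pi)\,|\,\mathcal{I}]$ over $\Pi_{npwc}$ for every non-decreasing $g$ for which the expectations exist.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{A Numerical Example}\label{sec:ex}
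The model of \cite{BSS19} explicitly allows buffers of size zero. Theorem~\ref{thm1} covers them, but Theorem~\ref{thm2} does not extend to them.

Consider the line $0\to1\to2$ with $B_{01}=2$, $B_{12}=0$, and all $U_j(0^-)=0$. Every transmission takes $3$ time units on link $(0,1)$ and $4$ on link $(1,2)$. There are three packets, with $s_l=a_{l0}=l$ for $l=1,2,3$.

Under any policy in $\Pi_{npwc}$, node $1$ receives packets at times $4$, $7$, and $10$. The first occupies link $(1,2)$ until time $8$, so the second is lost. The third reaches node $2$ at time $14$. Policy $NP$ uses the order $1,3,2$ on link $(0,1)$ and loses packet $3$. First-Come First-Served (FCFS) loses packet $2$ instead. Hence
\[
\Delta_{2,NP}(14)=12>11=\Delta_{2,\rm FCFS}(14).
\]

\section{Conclusion}
With exponential transmission times, preemptive LGFS is age-optimal because it can match any route taken by any packet, hop by hop, with packets that are at least as fresh. Among non-preemptive work-conserving policies the same reasoning applies to general transmission times, as long as each link has room for one waiting packet and discards only on overflow.

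\appendices
\section{Proof of Theorem \ref{thm1}}\label{app:A}
Give the links independent Poisson clocks, with rate $\mu_e$ on link $e$. When the clock of a busy link ticks, the packet in transmission is delivered. A tick on an idle link has no effect. We run $P$ and $\pi$ with the same clocks.

This standard construction gives every causal policy its correct law. To check this, condition on the policy's internal randomness and on the history up to a time $t_0$ that is either $0$ or a delivery epoch. Until the next delivery, the policy follows a fixed plan. Let $b_e(u)$ be the amount of time in $(t_0,u]$ for which the plan keeps link $e$ busy, and let $T_e$ be the first completion time that the plan would produce on $e$. Then the $T_e$ are independent, with
\[
\mathbb{P}\{T_e>u\}=\exp(-\mu_e b_e(u)).
\]
In the original model this follows from memorylessness, and in the clock model from the strong Markov property of the clocks. The smallest $T_e$ determines the next delivery. So each successive delivery has the same conditional law in both models, as required.

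Almost surely, there are finitely many ticks in each bounded interval, and no tick coincides with another tick or with an arrival from the source. Fix such a realization.

\begin{lemma}\label{lem1}
If under $\pi$ a packet generated at time $s$ reaches node $j$ at time $t$, then under $P$ an $s$-fresh packet reaches $j$ by time $t$.
\end{lemma}
\begin{proof}
We use induction on the number of links that the packet crossed on its way to $j$. If there are none, it is an arrival from the source, which also occurs under $P$. Otherwise, let $(i,j)$ be the last link. Then $t$ is a tick of $(i,j)$, and the packet reached $i$ before $t$. By induction, under $P$ an $s$-fresh packet reaches $i$ at some time $r<t$. By (P1), link $(i,j)$ is then sending this packet or one at least as fresh, and a preemption can only substitute a fresher one. So the first tick of $(i,j)$ after $r$ delivers an $s$-fresh packet to $j$. That tick is no later than $t$.
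\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The initial values agree, so Lemma~\ref{lem1} gives $U_{j,P}(t)\ge U_{j,\pi}(t)$ for all $j$ and $t$, almost surely. By \eqref{eq:age}, $g(\mathbf{\Delta}_P)\le g(\mathbf{\Delta}_\pi)$ for every non-decreasing $g$. Taking expectations gives \eqref{eq:g}, since $P\in\Pi$. Taking $g$ to be the indicator that $(\mathbf{\Delta}(t_k))_{k=1}^K$ lies in an upper set gives \eqref{eq:st}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{app:B}
As in \cite{BSS17}, we make the transmissions of $NP$ and $\pi$ coincide. Give the $k$-th transmission on each link the same duration under both policies, for every $k$. Each policy has its correct law, because the durations are i.i.d.\ on each link and are not known in advance.

An \emph{event} is an arrival from the source or a delivery, together with the transmissions that it causes to start. The durations on each link have infinite sum almost surely, so each bounded interval contains finitely many events. Under a policy in $\Pi_{npwc}$, whether a link starts, stores, or discards a packet at an event depends only on how many packets it holds. By induction over the events, $NP$ and $\pi$ therefore have the same packet counts and the same sequence of events, and their transmissions start and end at the same events.

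\begin{lemma}\label{lem2}
Let all $B_{ij}\ge1$. If under $\pi$ a packet generated at time $s$ reaches node $j$ at event $\tau$, then under $NP$ an $s$-fresh packet reaches $j$ no later than event $\tau$.
\end{lemma}
\begin{proof}
We again use induction on the number of links crossed, and arrivals from the source are again common to both policies. Otherwise, let $(i,j)$ be the last link, and let the packet's transmission on it start at event $\sigma$. The packet reached $i$ no later than $\sigma$. By induction, so does an $s$-fresh packet under $NP$. From then until $NP$ starts an $s$-fresh packet on $(i,j)$, the queue contains one, because $B_{ij}\ge1$ and only the oldest packet is discarded. Policy $NP$ also starts a transmission on $(i,j)$ at $\sigma$, and it picks the freshest available packet. So it starts an $s$-fresh packet at $\sigma$ or earlier, and that transmission ends no later than $\tau$.
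\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Lemma~\ref{lem2} gives $U_{j,NP}(t)\ge U_{j,\pi}(t)$ for all $j$ and $t$, almost surely. Both assertions follow as in the proof of Theorem~\ref{thm1}.
\end{proof}

\end{document}
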